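# A Threshold for the Optimality of Independent Bit Flipping in Estimating $k$-Way Marginals from Randomized Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to protect $n$ binary answers is to keep each with probability $a$ and flip it otherwise. Every $k$-way marginal can then be estimated, with an error that grows exponentially in $k$. We ask whether any other randomizer with the same privacy guarantee per bit estimates these marginals better. The answer changes at $k=(2a-1)^2n$, within a window of width $\sqrt n$. Below the window, independent flipping is minimax optimal up to a factor $1+o(1)$, even among sequentially interactive protocols. Above it, independent flipping loses an unbounded factor, which is exponential in $n$ once $k/n$ exceeds the threshold by a constant. We determine the optimal error for all $1\le k\le n$ up to factors depending only on $a$. We also give a simple randomizer that obtains the exponential gain. The optimality result rests on an asymptotically sharp bound on the low-degree Fourier weight of Santha–Vazirani sources.

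## 1 Introduction

In randomized response (Warner 1965), a survey participant adds noise to an answer before handing it over. When the answer is a string of $n$ bits, the simplest method keeps each bit with probability $a>1/2$ and flips it otherwise, independently. Changing one true bit then changes the probability of any response by a factor of at most $a/(1-a)$. Modes of Rappor (Erlingsson, Pihur, and Korolova 2014) work this way.

Vinterbo (2018) calls this the *iterated bisymmetric randomizer*. He shows that after $m$ responses have been collected, the joint distribution $\pi_K$ of any set $K$ of $k$ bits has an unbiased estimate with

$$\operatorname{E}\|\hat\pi_K-\pi_K\|_2^2=\frac{c_k-\pi_K^T\pi_K}{m},\qquad c_k=\left(\frac{a^2+(1-a)^2}{(2a-1)^2}\right)^k .$$

For example, if $a=3/4$, each further question in a contingency table multiplies the required enrollment by about $2.5$. He also observes that the randomizer is optimal when $n=1$.

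For longer strings there are many competitors. A respondent could correlate the flips, or report noisy parities of several answers, and still protect each bit equally well. How much of $c_k$ is the price of privacy, and how much is the price of flipping independently?

We show that this depends on the fraction $k/n$ of the survey that a table covers. For $a=3/4$ and large $n$, essentially nothing can be gained for tables on less than a quarter of the questions. For tables on half of the questions, the factor $2.5$ per question can be lowered to $2.16$, and no further.

### 1.1 Contributions in Detail

Let $c^*_{n,k}$ be the best constant that can replace $c_k$ when one collection of responses must serve all $k$-way marginals. For fixed $a$, we give

- an exact variational formula for $c^*_{n,k}$ (Proposition 3.1),
- a proof that independent bits asymptotically maximize every cumulative Fourier weight among Santha–Vazirani sources (Theorem 4.1),
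- a proof that $c^*_{n,k}\sim c_k$ below the threshold $k=(2a-1)^2n$ (Theorem 4.2),
- the order of $c^*_{n,k}$ for every $k$, including the transition (Theorem 4.4), and
- a rejection sampler that attains this order when $k/n$ exceeds the threshold by a constant (Proposition 4.6).

All proofs are in Appendix A.

## 2 Related Work

The Kronecker product description of independent randomization is due to Bourke (1982). Vinterbo (2018) derived $c_k$, and deduced optimality for $n=1$ from Kairouz, Bonawitz, and Ramage (2016).

The closest optimality result we know for several bits is by Kairouz, Oh, and Viswanath (2015). They show that randomized response is optimal when each bit belongs to a different party and the parties communicate publicly. The likelihood of a transcript then factors over the bits. Amorino and Gloter (2023) obtain minimax rates under the related assumption that each component passes through its own channel. We assume no factorization, and above the threshold the conclusion changes.

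The guarantee we impose is metric privacy (Chatzikokolakis et al. 2013) for the Hamming distance. Ghazi et al. (2022) study it as per-attribute privacy, including for marginals, but with a trusted curator. Acharya et al. (2020) study other local guarantees that vary with the pair of inputs.

More is known under the stronger requirement that one likelihood ratio bound holds for *all* pairs of inputs. Optimal distribution estimation is treated by Ye and Barg (2018) and Pan (2026), marginals by Cormode, Kulkarni, and Srivastava (2018), and general linear queries by Edmonds, Nikolov, and Ullman (2020). Lower bounds for that smaller class of randomizers do not apply here.

Several of our tools are borrowed. Fisher information and symmetrization are standard in local privacy (Ye and Barg 2018; Barnes, Chen, and Özgür 2020). Our randomizers combine Talagrand's random monotone DNF (Talagrand 1996; see also Mossel and O'Donnell 2003) with the freedom to define a monotone function arbitrarily on one layer of the cube (see Blum, Burch, and Langford 1998). Our bound on high-degree weight resembles the one of Bshouty and Tamon (1996) for monotone functions. Low-degree weight is usually bounded through hypercontractivity (O'Donnell 2014; Kirshner and Samorodnitsky 2021). We use a different argument because we need the leading constant.

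## 3 Randomizing Mechanisms

### 3.1 Bit Strings and Fourier Weights

Fix $a\in(1/2,1)$ and put

$$\alpha=\log\frac a{1-a},\qquad \rho=2a-1,\qquad r=\rho^2,\qquad \theta=\frac r{1+r}.$$

Then $c_k=(2\theta)^{-k}$. Unless stated otherwise, constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $a$. Write $B_{N,p}(j)=\binom Njp^j(1-p)^{N-j}$.

Let $\mathbb B=\{0,1\}$. For $x\in\mathbb B^n$ and $S\subseteq[n]$, let $|x_S|$ be the number of ones of $x$ in $S$, and let $\chi_S(x)=(-1)^{|x_S|}$. Means and norms of functions on $\mathbb B^n$ refer to the uniform distribution, and a *density* is a nonnegative function with mean 1. The norm $\|\cdot\|_2$ for estimation errors is the ordinary Euclidean norm. Set

$$\hat f(S)=\operatorname{E}(f\chi_S),\qquad W_j(f)=\sum_{|S|=j}\hat f(S)^2 .$$

A density is *admissible* if $f(x)\le e^\alpha f(x')$ whenever $x$ and $x'$ differ in one bit. The basic example is

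$$f_0=\prod_{i=1}^n(1+\rho\chi_i),\qquad W_j(f_0)=\binom njr^j .$$

Let $\mathcal W$ be the convex hull of the vectors $(W_j(f))_{j=0}^n$ for admissible $f$. This set is compact, and we call its elements *profiles*. Define

$$c(W)=2^{-k}\sum_{j=0}^k\frac{\binom kj\binom nj}{W_j},\qquad c^*_{n,k}=\min_{W\in\mathcal W}c(W).$$

The profile of $f_0$ gives $c(W)=c_k$.

### 3.2 Randomizers as Random Masks

A randomizer $M$ with inputs in $\mathbb B^n$ and any finite output set is *$\alpha$-private per bit* if

$$P(M(x)=y)\le e^\alpha P(M(x')=y)$$

for all $y$ and all $x,x'$ differing in one bit. In a *protocol*, $m$ respondents hold independent samples from $\pi$. Each in turn applies such a randomizer, which may depend on the earlier responses. Estimates $\hat\pi_K$ are then computed from all the responses. Their *risk* is

$$\mathcal R(\pi)=\binom nk^{-1}\sum_{|K|=k}\operatorname{E}\|\hat\pi_K-\pi_K\|_2^2 .$$

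Every profile $W$ with $c(W)<\infty$ gives a protocol. Write $W_j=\operatorname{E}W_j(F)$ for a random admissible density $F$ with finitely many values. After randomly permuting the coordinates, $\operatorname{E}\hat F(S)^2=w_{|S|}$, where $w_j=W_j/\binom nj$. Respondent $i$ draws a copy $F_i$, draws a mask $u_i$ with density $F_i$, and reports $F_i$ and $y_i=x_i\oplus u_i$. The estimate is

$$\hat\pi_K(z)=2^{-k}\sum_{S\subseteq K}\chi_S(z)\,\frac1m\sum_{i=1}^m\frac{\hat F_i(S)\chi_S(y_i)}{w_{|S|}},\qquad z\in\mathbb B^K. \tag{1}$$

For $F=f_0$ these are the iterated bisymmetric randomizer and Vinterbo's estimator.

**Proposition 3.1.**

a. *This randomizer is $\alpha$-private per bit. For all $\pi$, $K$ and $m$, the estimate (1) is unbiased and has mean squared error $(c(W)-\pi_K^T\pi_K)/m$.*

b. *Every protocol with unbiased estimates has risk at least $(c^*_{n,k}-2^{-k})/m$ at the uniform distribution.*

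c. *Let $0<\delta<1/2$, $d=\sum_{j=1}^k\binom nj$ and $m\ge10d^2r^{-k}\delta^{-3}$. Every protocol, with arbitrary estimates, has $\sup_\pi\mathcal R(\pi)\ge(1-2\delta)(c^*_{n,k}-2^{-k})/m$.*

Since $\pi_K^T\pi_K\ge2^{-k}$, the minimax risk of unbiased estimation is exactly $(c^*_{n,k}-2^{-k})/m$. As $m\to\infty$, allowing bias does not improve the constant.

## 4 Optimality of Iterated Bisymmetric Randomizers

### 4.1 The Threshold

Put $P_j=B_{k,1-\theta}(j)$, $Q_j=B_{n,\theta}(j)$ and $\overline W_j=W_j/(1+r)^n$. Then

$$\frac{c(W)}{c_k}=\sum_{j=0}^k\frac{P_jQ_j}{\overline W_j}. \tag{2}$$

Independent flipping has $\overline W=Q$. Its information is therefore concentrated near degree $rn/(1+r)$, the mean of $Q$. Its error is concentrated near degree $k/(1+r)$, the mean of $P$. These degrees coincide when $k=rn$. We show that privacy allows information to be moved to higher degrees, but essentially not to lower ones.

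A *$\gamma$-source* (Santha and Vazirani 1986) is a density $\prod_i(1+b_i\chi_i)$ in which $b_i$ depends only on the first $i-1$ bits and $|b_i|\le\gamma$. Admissible densities are $\rho$-sources.

**Theorem 4.1.** *Let $0<\gamma\le\rho$. For every $\gamma$-source $f$ and every $J$,*

$$\sum_{j\le J}W_j(f)\le\sum_{j\le J}\binom nj\gamma^{2j}+o(1)\,(1+\gamma^2)^n,$$

*where $o(1)$ tends to zero as $n\gamma^2\to\infty$, uniformly in $f$ and $J$.*

The error term appears to make this useless far below the typical degree. However, adding noise to an admissible density lowers its typical degree as far as we need. This leads to the main result.

**Theorem 4.2.** *If $n\to\infty$ and $k=k(n)\ge1$ satisfies $(rn-k)/\sqrt n\to\infty$, then $c^*_{n,k}/c_k\to1$.*

In the other direction, weight can be moved to a chosen window of higher degrees.

**Lemma 4.3.** *There is a constant $C_0$ with the following property. For all large $n$ and all integers $s\in[C_0\sqrt n,n]$, some profile has $\overline W_j\gtrsim1/s$ for all $j$ within $\sqrt n$ of $j_s=\theta(n-s)+s/2$.*

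For $k\ge rn$, define

$$\varphi=\frac k{n+k}\in[\theta,\tfrac12],\qquad G(n,k)=\left(\frac\theta\varphi\right)^k\left(\frac{1-\theta}{1-\varphi}\right)^n .$$

The quantity $\log(1/G)$ is $n+k$ times the binary relative entropy of $\varphi$ from $\theta$. Hence $\log(1/G)\asymp(k-rn)^2/n$.

**Theorem 4.4.** *Uniformly for $1\le k\le n$,*

$$\frac{c^*_{n,k}}{c_k}\asymp\begin{cases}1&\text{if }k\le rn,\\[4pt]\left(1+\dfrac{k-rn}{\sqrt n}\right)G(n,k)&\text{if }k\ge rn.\end{cases}$$

The limit in Theorem 4.2 cannot in general be replaced by equality.

**Proposition 4.5.** *If $2\rho^3+\rho<1$ and $k\ge2$ is even, then $c^*_{n,k}<c_k$ for all $n\ge k$.*

### 4.2 A Simple Algorithm

A *test* consists of sets $R\subseteq S\subseteq[n]$, an integer $D$ and a sign $\xi$. It *flags* a mask $u$ if $|u_S|<D$, or if $|u_S|=D$ and $\chi_R(u)=\xi$. Let

$$p=\frac{(1-a)^2}{a^2+(1-a)^2}.$$

For $k\ge rn$, a respondent holding $x$ proceeds as follows.

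1. Put each position in $S$ independently with probability $(\varphi-\theta)/(1/2-\theta)$. Choose $R\subseteq S$ and $\xi$ uniformly, and set $D=\lfloor(|S|+1)p\rfloor$.
2. Draw a mask $u$ with independent bits, each equal to 1 with probability $1-a$.
3. If the test flags $u$, return to step 2 with probability $1-e^{-2\alpha}$.
4. Report the test and $x\oplus u$.

**Proposition 4.6.** *This randomizer is $\alpha$-private per bit, and its profile satisfies*

$$c(W)\le\frac{16\sqrt n}{(1-e^{-2\alpha})^2}\,G(n,k)\,c_k .$$

By Theorem 4.4, this is optimal up to a factor $O(1/\varepsilon)$ whenever $k\ge(r+\varepsilon)n$. The expected number of masks drawn is at most $e^{2\alpha}$.

### 4.3 Privacy Considerations

A randomizer is $\alpha$-private per bit exactly when, for every $h$, it is $h\alpha$-differentially private on inputs differing in at most $h$ bits. These are the guarantees that Vinterbo establishes for independent flipping, so every competitor considered here retains all of them. Our masks are independent of the true answers, and the tests may be public. Unlike independent flips, the masks must be generated jointly.

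Vinterbo measures the loss in effective sample size by $L=(c_k-\pi_K^T\pi_K)/(1-\pi_K^T\pi_K)$. Take $\pi$ uniform, where the error is largest, and let $L^*$ be the same expression with $c^*_{n,k}$ in place of $c_k$. By Proposition 3.1, $L^*$ is the least loss, averaged over $K$, of any unbiased protocol. Since $r=\tanh^2(\alpha/2)$, Theorems 4.2 and 4.4 give the following.

**Corollary 1.** *Let $n\to\infty$ and $z=(k-n\tanh^2(\alpha/2))/\sqrt n$. If $z\to-\infty$, then $L^*/L\to1$. Moreover, $L^*/L\to0$ if and only if $z\to+\infty$.*

## 5 Case Studies

### 5.1 The Classical Devices

Warner's device with truth probability $a$ has its threshold at $k/n=(2a-1)^2$. For $a=0.9$, it is asymptotically optimal for tables on any fixed fraction below 64% of the questions.

In the unrelated question device (Greenberg et al. 1969), suppose each answer is replaced by a fair coin with probability $q$. Then $a=1-q/2$, and the threshold is $(1-q)^2$.

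### 5.2 The Rappor Randomizer

Consider the one-time Rappor randomizer with replacement probability $1/2$, applied to unrestricted bit strings. Here $a=3/4$ and $r=1/4$. If $k/n\to\kappa\ge r$, Theorem 4.4 gives

$$(c^*_{n,k})^{1/k}\to\frac{1+\kappa}{2\kappa}\left(\frac{1+\kappa}{1+r}\right)^{1/\kappa}.$$

The resulting factors per tabulated bit are as follows.

| $\kappa$ | $\le1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| Independent flipping | 2.5 | 2.5 | 2.5 | 2.5 |
| Optimal | 2.5 | 2.43 | 2.16 | 1.83 |

## 6 Conclusion

For marginals on less than a $(2a-1)^2$ fraction of the bits, the error of the iterated bisymmetric randomizer is forced by its privacy guarantee, including the leading constant. For larger fractions, occasionally redrawing the mask gives an exponential improvement, of the best possible order.

We have not determined the leading constant inside or above the transition window. Our asymptotics keep $a$ fixed, and the lower bounds do not rule out gains from prior knowledge about $\pi$, such as sparsity.

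## A Proofs

We use three standard binomial estimates. They hold when $N\asymp n$ and $q$ is bounded away from 0 and 1.

- **(B1)** $B_{N,q}(j)\asymp n^{-1/2}$ if $|j-Nq|=O(\sqrt n)$ and $n$ is large.
- **(B2)** $B_{N,q}(j)\lesssim n^{-1/2}e^{-|j-Nq|/\sqrt n}$ for all $j$.
- **(B3)** $\sum_{i\le j}B_{N,q}(i)\lesssim\sqrt n\,B_{N,q}(j)$ if $j\le Nq$.

For arbitrary $N,q$ and $1\le i\le j<Nq$, we have $B_{N,q}(i-1)/B_{N,q}(i)\le j/(Nq)$. Summing a geometric series gives

- **(B4)** $\sum_{i\le j}B_{N,q}(i)\le\frac{Nq}{Nq-j}B_{N,q}(j)$ if $j<Nq$.

For $0\le\lambda\le1$, let $\mathcal N_\lambda$ be the operator that averages a function over independent flips of probability $(1-\lambda)/2$. It preserves pointwise inequalities and multiplies $\hat f(S)$ by $\lambda^{|S|}$. The *spectral sample* of $g\ne0$ is the random set equal to $T$ with probability $\hat g(T)^2/\|g\|^2$.

### Observation 1

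*Admissible densities are $\rho$-sources. If $f$ is a $\gamma$-source, then $\mathcal N_\lambda f$ is a $\lambda\gamma$-source, and*

$$\sum_jt^jW_j(f)\le(1+t\gamma^2)^n\qquad(0\le t\le1). \tag{3}$$

The coefficient $b_i$ is the conditional mean of $\chi_i$ given the earlier bits. For an admissible density, sum the defining inequality over the later bits. The conditional odds of bit $i$ then lie in $[e^{-\alpha},e^\alpha]$, so $|b_i|\le\rho$.

After noise is added, the mean of $\chi_i$ given the earlier original and noisy bits is $\lambda b_i$. Averaging over the original bits proves the second claim.

Finally, averaging $f^2$ over one bit at a time, from last to first, gives $\|f\|^2\le(1+\gamma^2)^n$. Applying this to $\mathcal N_{\sqrt t}f$ gives (3). ∎

### Observation 2

*Take tests $(S_l,R_l,D,\xi_l)$, $1\le l\le N$, and let $\eta(u)$ indicate that at least one flags $u$. The density $F$ proportional to $f_0e^{-2\alpha\eta}$ is admissible. For independent uniform signs $\xi_l$,*

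$$\operatorname{E}_\xi W_j(F)\ge\frac{(1-e^{-2\alpha})^2}4\sum_l\ \sum_{T:\,|T\triangle R_l|=j}\hat g_l(T)^2. \tag{4}$$

*Here*

$$g_l=g_l^0\prod_{i\ne l}(1-\bar\eta_i),\qquad g_l^0=f_0\mathbf 1\{|u_{S_l}|=D\},$$

*and $\bar\eta_i$ equals $1$, $1/2$ or $0$ according as $|u_{S_i}|$ is less than, equal to or greater than $D$.*

Changing a bit from 0 to 1 multiplies $f_0$ by $e^{-\alpha}$. It cannot make an unflagged mask flagged, so it multiplies $e^{-2\alpha\eta}$ by $1$ or $e^{2\alpha}$. Hence $F$ is admissible.

The function $f_0e^{-2\alpha\eta}=f_0-(1-e^{-2\alpha})f_0\eta$ has mean at most 1, so normalizing it only increases its Fourier weights. The indicator for test $l$ is

$$\eta_l=\bar\eta_l+\tfrac12\xi_l\chi_{R_l}\mathbf 1\{|u_{S_l}|=D\}.$$

Since $\eta=1-\prod_l(1-\eta_l)$, we get $\operatorname{E}_\xi(\xi_lf_0\eta)=\frac12\chi_{R_l}g_l$. Apply Bessel's inequality for the orthonormal variables $\xi_l$ to each Fourier coefficient to obtain (4). ∎

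We record two properties of $g_l^0$. First, $f_0^2/(1+r)^n$ is the density of independent Bernoulli($p$) bits, so

$$\|g_l^0\|^2=(1+r)^nB_{|S_l|,p}(D). \tag{5}$$

Second, $g_l^0$ is a multiple of the layer indicator on $S_l$ times $\prod_{i\notin S_l}(1+\rho\chi_i)$. Its spectral sample therefore contains the positions outside $S_l$ independently with probability $\theta$, and independently of its part inside $S_l$.

### Proof of Proposition 3.1

Write $t_S=\sum_x\pi(x)\chi_S(x)$, and for any estimate write $\hat t_{S,K}=\sum_z\hat\pi_K(z)\chi_S(z)$. By Parseval's identity,

$$\|\hat\pi_K-\pi_K\|_2^2=2^{-k}\sum_{S\subseteq K}(\hat t_{S,K}-t_S)^2,\qquad \pi_K^T\pi_K=2^{-k}\sum_{S\subseteq K}t_S^2. \tag{6}$$

(a) Given $F$, the response $y$ has probability $2^{-n}F(x\oplus y)$, which proves privacy. Given $F$ and $x$, the mean of $\chi_S(y)$ is $\hat F(S)\chi_S(x)$. Thus $\hat F(S)\chi_S(y)/w_{|S|}$ has mean $t_S$ and second moment $1/w_{|S|}$. Now use (6).

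(b) Consider the distributions $\pi=2^{-n}(1+\sum_{1\le|S|\le k}t_S\chi_S)$. For a randomizer $M$, let $\nu$ be its output distribution under uniform input. When $\nu(y)>0$, the function $f_y(x)=P(M(x)=y)/\nu(y)$ is an admissible density. The Fisher information about $t_S$ in one response is

$$\sum_y\nu(y)\frac{\hat f_y(S)^2}{1+\sum_{1\le|T|\le k}t_T\hat f_y(T)}. \tag{7}$$

The information in a protocol is the sum over respondents of the expected conditional informations. At $t=0$ it therefore equals $m\,w(S)$, where $w(S)=\operatorname{E}\hat F(S)^2$ for a random admissible $F$ whose law does not depend on $S$. Let $W$ be the profile of $F$.

The Cramér–Rao inequality gives $\operatorname{E}(\hat t_{S,K}-t_S)^2\ge1/(m\,w(S))$. A set of size $j$ lies in a fraction $\binom kj/\binom nj$ of the sets $K$. Also, $\sum_{|S|=j}1/w(S)\ge\binom nj^2/W_j$ by Cauchy–Schwarz. Since $W_0=1$, (6) gives $\mathcal R\ge(c(W)-2^{-k})/m$.

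(c) Give the $d$ parameters independent cosine-squared priors on $[-\delta/d,\delta/d]$. Each prior has Fisher information less than $10d^2/\delta^2\le m\delta r^k$, and the denominators in (7) are at least $1-\delta$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of a scalar parameter below by $1/(\bar I+I_0)$. Here $\bar I$ is the prior average of the information in the data, and $I_0$ is the information of the prior. Apply it to $t_S$ with the other parameters fixed, and average over those by Jensen's inequality. This gives

$$\operatorname{E}(\hat t_{S,K}-t_S)^2\ge\frac1{m\left(w(S)/(1-\delta)+\delta r^{|S|}\right)},$$

where the average defining $w$ now includes the prior.

Since $r^{|S|}=\hat f_0(S)^2$, the expression in parentheses is $1/(1-\delta)+\delta$ times a fixed convex combination of $w(S)$ and $\hat f_0(S)^2$. This factor is at most $1/(1-2\delta)$. Conclude as in (b). ∎

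### Proof of Theorem 4.1

Round each value $b_i(x_1,\dots,x_{i-1})$ independently to $\pm\gamma$, preserving its mean. This writes $f$ as an average of sources with all $|b_i|=\gamma$. The function $W_{\le J}=\sum_{j\le J}W_j$ is convex, so we may assume that $b_i=\gamma\varepsilon_i$ with $\varepsilon_i=\varepsilon_i(x_1,\dots,x_{i-1})\in\{\pm1\}$.

Under the uniform distribution, the signs $\varepsilon_i\chi_i$ are independent and uniform. Let $V$ be their sum. For $\beta>0$, define

$$h_\beta=\frac{e^{\beta V/2}}{(\cosh\beta)^{n/2}},\qquad \vartheta(\beta)=\frac{1-\operatorname{sech}\beta}2 .$$

The function $h_\beta$ is a $\tanh(\beta/2)$-source divided by its norm, which is $(1+\tanh^2(\beta/2))^{n/2}$. So (3) gives

$$\|\mathcal N_{\sqrt t}h_\beta\|^2\le(1-\vartheta(\beta)+\vartheta(\beta)t)^n. \tag{8}$$

Now choose $\beta\le\alpha$ with $\tanh(\beta/2)=\gamma$, so that $h_\beta=f/(1+\gamma^2)^{n/2}$. Put

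$$\vartheta=\vartheta(\beta)=\frac{\gamma^2}{1+\gamma^2},\qquad \sigma=\sqrt{n\vartheta(1-\vartheta)}=\frac{\sqrt n}2\tanh\beta .$$

Consider any sequence of sources with $n\gamma^2\to\infty$, so that $\sigma\to\infty$. Let $\Phi$ be the standard normal distribution function. We claim that for fixed $y$ and $J=n\vartheta+y\sigma$,

$$\limsup W_{\le J}(h_\beta)\le\Phi(y). \tag{9}$$

Under the density $h_\beta^2$, the summands of $V$ are independent signs with mean $\tanh\beta$. Hence

$$Z=\frac{(V-n\tanh\beta)\cosh\beta}{\sqrt n}$$

converges under this density to a standard normal variable, together with its moment generating function.

Fix $z>y$ and $v>0$, and let $g=h_\beta\mathbf 1\{Z>z\}$. Then $\|h_\beta-g\|^2\to\Phi(z)$. We bound the low-degree weight of $g$ by comparing it with a slightly more biased source. With $\beta'=\beta+v\cosh\beta/\sqrt n$,

$$0\le g\le e^{-vz/2}h_\beta e^{vZ/2}=e^{-vz/2}A\,h_{\beta'},\qquad A^2=\operatorname{E}(h_\beta^2e^{vZ})\to e^{v^2/2}.$$

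Let $t=e^{-v/\sigma}$ and $\vartheta_1=\vartheta(\beta')$. Since $\mathcal N_{\sqrt t}$ preserves inequalities, (8) gives

$$W_{\le J}(g)\le t^{-J}\|\mathcal N_{\sqrt t}g\|^2\le t^{-J}e^{-vz}A^2(1-\vartheta_1+\vartheta_1t)^n. \tag{10}$$

The derivative of $\vartheta(\beta)$ is $\tanh\beta/(2\cosh\beta)$, and its second derivative is bounded. Thus $n\vartheta_1=n\vartheta+v\sigma+O_v(1)$. It follows that

$$\begin{aligned}n\log(1-\vartheta_1+\vartheta_1t)&=-\frac{n\vartheta_1v}\sigma+\frac{n\vartheta_1(1-\vartheta_1)v^2}{2\sigma^2}+O_v\!\left(\frac{n\vartheta_1}{\sigma^3}\right)\\&=-\frac{n\vartheta v}\sigma-\frac{v^2}2+o(1).\end{aligned}$$

As $t^{-J}=\exp(n\vartheta v/\sigma+vy)$, the right side of (10) tends to $e^{-v(z-y)}$. By the triangle inequality,

$$\limsup W_{\le J}(h_\beta)^{1/2}\le\Phi(z)^{1/2}+e^{-v(z-y)/2}.$$

Letting $v\to\infty$ and then $z\downarrow y$ proves (9).

Finally, $(1+\gamma^2)^{-n}\sum_{j\le J}\binom nj\gamma^{2j}=\sum_{j\le J}B_{n,\vartheta}(j)$ tends to $\Phi(y)$. Both this sum and $W_{\le J}(h_\beta)$ are nondecreasing in $J$ and lie in $[0,1]$. Applying (9) on a finite grid of values of $y$, arbitrarily fine with respect to $\Phi$, gives uniformity in $J$. The sequence of sources was arbitrary, which gives uniformity in $f$. ∎

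### Proof of Theorem 4.2

Let $W$ be an optimal profile and put $\omega_j=W_j/(\binom njr^j)$. We know that $c^*_{n,k}\le c_k$. By (2), it remains to show that

$$\liminf\sum_{j=0}^kP_j/\omega_j\ge1 .$$

By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

*Constant $k$.* Let $X,X'$ be independent samples from an admissible density $f$. Put $\zeta_i=\chi_i(X)\chi_i(X')$, and let $\bar\zeta$ be the average of the $\zeta_i$. Since $\hat f(S)^2=\operatorname{E}\prod_{i\in S}\zeta_i$, comparing sampling of indices with and without replacement gives

$$W_j(f)\Big/\binom nj=\operatorname{E}\bar\zeta^{\,j}+O(j^2/n).$$

Given the earlier bits of both samples, $\zeta_i$ has mean in $[-r,r]$. Hence $|\bar\zeta|\le r+|Y|$, where $Y$ is an average of martingale differences with $\operatorname{E}Y^2\le1/n$. As $|\bar\zeta|\le1$, we get $\operatorname{E}\bar\zeta^{\,j}\le r^j+j/\sqrt n$. So $\omega_j\le1+o(1)$ for $j\le k$, as required.

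*Growing $k$.* The distribution $P$ has mean $\mu=k/(1+r)\to\infty$ and variance $\theta\mu$. Fix a large $v$ and define

$$\vartheta=\frac{\mu+v\sqrt\mu}n,\qquad \gamma^2=\frac\vartheta{1-\vartheta},\qquad \widetilde Q_j=B_{n,\vartheta}(j).$$

Since $n\theta-\mu=(rn-k)/(1+r)$, the hypothesis implies that $\vartheta\le\theta$ for large $n$. Thus $\gamma\le\rho$, and also $n\gamma^2\ge\mu\to\infty$.

Apply Theorem 4.1 to $\mathcal N_{\gamma/\rho}f$ for each density $f$ in the mixture defining $W$. This gives, uniformly in $J$,

$$\sum_{j\le J}\widetilde Q_j\omega_j\le\sum_{j\le J}\widetilde Q_j+o(1). \tag{11}$$

Let $\psi_j=P_j/\widetilde Q_j$ and $j_0=\lceil\mu-rv\sqrt\mu\rceil$. For large $n$ we have $0\le j_0\le\mu$ and $k<n$. Also, $k-j_0\le rn\vartheta$ and $n-j_0\ge n(1-\vartheta)$. Therefore, for $j_0\le j\le k$,

$$\frac{\psi_{j+1}}{\psi_j}=\frac{k-j}{r\gamma^2(n-j)}\le\frac{k-j_0}{r\gamma^2(n-j_0)}\le1 .$$

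So $j\mapsto\psi_{\max(j,j_0)}$ is nonnegative and nonincreasing. Summation by parts in (11) yields

$$\sum_{j\ge j_0}P_j\omega_j\le\sum_j\psi_{\max(j,j_0)}\widetilde Q_j\omega_j\le1+\psi_{j_0}\sum_{j<j_0}\widetilde Q_j+o(1)\,\psi_{j_0}.$$

The de Moivre–Laplace theorem gives $P_{j_0}\lesssim\mu^{-1/2}$, uniformly in $v$, and $\widetilde Q_{j_0}\gtrsim_v\mu^{-1/2}$. The last term is therefore $o(1)$. By (B4), the middle term is at most $P_{j_0}(1+\sqrt\mu/v)=O(1/v)+o(1)$.

Chebyshev's inequality gives $\sum_{j\ge j_0}P_j\ge1-O(v^{-2})$. By Cauchy–Schwarz,

$$\sum_{j=0}^k\frac{P_j}{\omega_j}\ge\frac{\left(\sum_{j\ge j_0}P_j\right)^2}{\sum_{j\ge j_0}P_j\omega_j}\ge1-O(1/v)-o(1).$$

Let $n\to\infty$ and then $v\to\infty$. ∎

### Proof of Lemma 4.3

Put $D=\lfloor ps-\sqrt n\rfloor$ and $\ell=\lceil17\sqrt{n/p}\rceil$. Choose $C_0$ so that $\ell\le s$ and $ps/2\le D\le s/2$. Let $q_0=B_{s,p}(D)$ and $q_1=\sum_{i\le D}B_{s,p}(i)$. By (B4),

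$$q_0/q_1\ge\sqrt n/s. \tag{12}$$

We apply Observation 2 to $N$ independent tests, with $N$ chosen in Step 2. In each test, $S$ is a uniform set of size $s$ and $\xi$ is a uniform sign.

To choose $R$, take a uniform subset $R^{(0)}$ of $S$ and an independent uniform ordering of $S$. Let $U_i$ consist of the first $i$ elements in this ordering. For $1\le i\le\ell$, put

$$R^{(i)}=R^{(0)}\setminus U_i,\qquad R^{(-i)}=R^{(0)}\cup U_i .$$

Let $R=R^{(i)}$ for a uniform $i\in\{-\ell,\dots,\ell\}$.

For a set $T$, write $\tau=|T\cap S|/s$. Call $T$ *good for $S$* if

$$(1-2\tau)^2\ge p/8\qquad\text{and}\qquad\big||T\setminus S|-\theta(n-s)\big|\le\sqrt n .$$

*Step 1: good sets carry a constant fraction of the weight of $g_l^0$.* Write $S=S_l$, and let $T$ be the spectral sample of $g_l^0$. The adjacency operator of the cube $\mathbb B^S$ has eigenvalue $s-2|T\cap S|$ on $\chi_{T\cap S}$. It maps the indicator of layer $D$ to a function equal to $D+1$ on layer $D+1$. Consequently,

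$$\operatorname{E}(s-2|T\cap S|)^2\ge(D+1)^2\binom s{D+1}\Big/\binom sD=(D+1)(s-D)\ge ps^2/4 .$$

Since $(1-2\tau)^2\le1$, the first condition holds with probability at least $p/8$. The second holds independently, with probability at least $3/4$ by Chebyshev's inequality. Good sets thus carry weight at least $(p/16)\|g_l^0\|^2$.

*Step 2: the other tests remove little of this weight.* Draw $u$ with density proportional to $(g_l^0)^2$. Its number of ones is $D+\operatorname{Bin}(n-s,p)$, with mean at least $pn-2\sqrt n$ and variance at most $n/4$. For a suitable constant $C_1$, this number is at least $pn-C_1\sqrt n$ except with probability $p/128$.

Let $q(h)$ be the probability that a uniform set of size $s$ contains at most $D$ of $h$ given positions. The function $q$ is nonincreasing, and $\operatorname{E}q(\operatorname{Bin}(n,p))=q_1$. For $h\ge pn-C_1\sqrt n$ and large $n$, the central limit theorem gives

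$$q(h)\le\frac{q_1}{P(\operatorname{Bin}(n,p)\le pn-C_1\sqrt n)}\le C_2q_1$$

for a constant $C_2$.

Take $N=\lceil p/(128C_2q_1)\rceil$. By a union bound, the probability that $|u_{S_i}|\le D$ for some $i\ne l$ is at most $p/128+(N-1)C_2q_1\le p/64$. Outside this event $g_l(u)=g_l^0(u)$, and always $0\le g_l\le g_l^0$. Hence

$$\operatorname{E}\|g_l-g_l^0\|^2\le(p/64)\|g_l^0\|^2 .$$

Step 1, the triangle inequality and (5) now give

$$\operatorname{E}\sum_{T\text{ good for }S_l}\hat g_l(T)^2\ge\frac p{64}(1+r)^nq_0. \tag{13}$$

*Step 3: $R$ spreads each good set over the window.* Fix $S$ and a good $T$. The variables $|T\triangle R^{(\pm\ell)}|$ have means

$$|T\setminus S|+s/2\pm\ell(\tau-1/2).$$

Each is a constant plus independent binomial and hypergeometric variables, with total variance at most $(s-\ell)/4+\ell/4\le n/4$.

Since $\ell|\tau-1/2|\ge\ell\sqrt{p/32}\ge3\sqrt n$, one mean is at most $j_s-2\sqrt n$ and the other is at least $j_s+2\sqrt n$. With probability at least $1/2$, both variables are within $\sqrt n$ of their means. The sequence $|T\triangle R^{(i)}|$, $-\ell\le i\le\ell$, moves by at most 1 in each step, so it then visits every integer within $\sqrt n$ of $j_s$. For each such integer $j$,

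$$P(|T\triangle R|=j)\ge\frac1{2(2\ell+1)}\gtrsim\frac1{\sqrt n}. \tag{14}$$

The function $g_l$ depends only on $S_1,\dots,S_N$, so (14) applies conditionally on these sets. Combining (4), (13), (14) and (12),

$$\overline W_j\gtrsim\frac{Nq_0}{\sqrt n}\gtrsim\frac{q_0}{q_1\sqrt n}\ge\frac1s .$$

∎

### Proof of Proposition 4.6

Given the test, the accepted mask has the density $F$ of Observation 2 with $N=1$. This proves privacy, and $g_1=g_1^0$.

By Chebyshev's inequality, $\operatorname{Bin}(|S|,p)$ puts mass at least $3/4$ on at most $3\sqrt n$ integers. Since $D$ is a mode, (5) gives $\|g_1\|^2\ge(1+r)^n/(4\sqrt n)$ for every $S$.

Let $T$ be the spectral sample of $g_1$. Given $S$, the set $T\triangle R$ contains positions independently, with probability $1/2$ inside $S$ and $\theta$ outside. After averaging over $S$, it contains them independently with probability $\varphi$.

Put $P'_j=B_{k,1-\varphi}(j)$ and $Q'_j=B_{n,\varphi}(j)$. Then (4) gives

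$$\overline W_j\ge\frac{(1-e^{-2\alpha})^2}{16\sqrt n}\,Q'_j\qquad\text{for all }j. \tag{15}$$

We also have the identity

$$P_jQ_j=\binom kj\binom nj\theta^k(1-\theta)^n=G(n,k)\,P'_jQ'_j. \tag{16}$$

Substitute (15) and (16) in (2), and use $\sum_jP'_j=1$. ∎

### Proof of Theorem 4.4

We may assume that $n$ is large, since finitely many cases affect only the constants. By (3), every profile has $\sum_j\overline W_j\le1$.

*The case $k\le rn$.* We know that $c^*_{n,k}\le c_k$. Suppose that $c^*_{n,k}/c_k\to0$ along some sequence. By Theorem 4.2, $(rn-k)/\sqrt n$ is bounded along it. But (2) and Cauchy–Schwarz give $c(W)/c_k\ge(\sum_j\sqrt{P_jQ_j})^2$, which is then bounded away from zero by (B1). This is a contradiction.

*Reduction for $k\ge rn$.* The distributions $P'$ and $Q'$ in (16) have the common mean $j_*=nk/(n+k)\in[n\theta,n/2]$. Put

$$\Delta=j_*-n\theta=\frac{n(k-rn)}{(n+k)(1+r)}\asymp k-rn .$$

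By (2) and (16), it suffices to prove

$$\min_{W\in\mathcal W}\sum_{j=0}^k\frac{P'_jQ'_j}{\overline W_j}\asymp1+\frac\Delta{\sqrt n}. \tag{17}$$

*Lower bound in (17).* Write an admissible $f$ as $g+\chi_ih$, where $g$ and $h$ do not depend on bit $i$. Then $|h|\le\rho g$, so

$$\sum_{S\ni i}\hat f(S)^2=\|h\|^2\le\theta(\|g\|^2+\|h\|^2)=\theta\|f\|^2 .$$

Summing over $i$ shows that every profile has $\sum_j(j-n\theta)\overline W_j\le0$. Using (3) with $t=e^{-1/\sqrt n}$, and then Hoeffding's lemma, we get

$$\begin{aligned}\sum_j(j-n\theta)_+\overline W_j&\le\sum_j(n\theta-j)_+\overline W_j\le\sqrt n\sum_je^{(n\theta-j)/\sqrt n}\,\overline W_j\\&\le\sqrt n\sum_je^{(n\theta-j)/\sqrt n}Q_j\le e^{1/8}\sqrt n .\end{aligned}$$

Together with $\sum_j\overline W_j\le1$, this gives $(1+\Delta/\sqrt n)\sum_{j\ge j_*}\overline W_j\le3$. By (B1), $\sum_{j\ge j_*}\sqrt{P'_jQ'_j}\gtrsim1$. Cauchy–Schwarz over $j\ge j_*$ proves the lower bound.

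*Upper bound in (17).* We split the sum into three ranges and give a profile for each. Averaging the three profiles costs at most a factor 3.

For $j\le J=\lfloor n\theta\rfloor$, use the profile of $f_0$. Since $J\le k(1-\theta)$, identity (16) and estimates (B1)–(B3) bound this part of the sum by

$$\frac1G\sum_{j\le J}P_j\lesssim\frac{\sqrt n\,P_J}G=\frac{\sqrt n\,P'_JQ'_J}{Q_J}\lesssim1 .$$

For $j>n/2$, use the profile in (15). Put $y=(n/2-j_*)/\sqrt n\ge0$. By (B2), this part is at most a constant times

$$\sqrt n\sum_{j>n/2}P'_j\lesssim\sqrt n\,e^{-y}.$$

Since $(1/2-\theta)\sqrt n=y+\Delta/\sqrt n$, this is $O(1+\Delta/\sqrt n)$.

It remains to treat $n\theta<j\le n/2$. For every $t\in[n\theta,n/2]$ there is a profile with

$$\overline W_j\gtrsim\frac1{\sqrt n+t-n\theta}\qquad\text{whenever }|j-t|\le\sqrt n/2 .$$

If $t-n\theta\le C_0\sqrt n$, the profile of $f_0$ works by (B1). Otherwise apply Lemma 4.3 with $s=\lceil(t-n\theta)/(1/2-\theta)\rceil$, for which $|j_s-t|\le1/2$.

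Mix these profiles over the points $t=n\theta+i\sqrt n/2$ in $[n\theta,n/2]$, with weights proportional to $e^{-|t-j_*|/\sqrt n}$. The normalizing sum is $O(1)$. Throughout the middle range, the mixture therefore has

$$\overline W_j\gtrsim\frac{e^{-|j-j_*|/\sqrt n}}{\sqrt n+\Delta+|j-j_*|}.$$

By (B2), $P'_jQ'_j\lesssim n^{-1}e^{-2|j-j_*|/\sqrt n}$. The middle range thus contributes at most a constant times

$$\frac1n\sum_j\left(\sqrt n+\Delta+|j-j_*|\right)e^{-|j-j_*|/\sqrt n}\lesssim1+\frac\Delta{\sqrt n}.$$

This proves (17). ∎

### Proof of Proposition 4.5

Mix $f_0$ with weight $\delta$ of the point mass at the all-ones string. At that string, $f_0$ is $e^{-\alpha}$ times its value at each neighbor, so the mixture is admissible for small $\delta>0$. Its profile has

$$c(W)=2^{-k}\sum_{j=0}^k\binom kj\left((1-\delta)\rho^j+\delta(-1)^j\right)^{-2}.$$

At $\delta=0$ this equals $c_k$, and its derivative is

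$$2^{1-k}\left((1+\rho^{-2})^k-(1-\rho^{-3})^k\right).$$

For even $k\ge2$, the derivative is negative when $\rho^{-3}-1>1+\rho^{-2}$, that is, when $2\rho^3+\rho<1$. ∎
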